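# Off-Policy Evaluation in Partially Observed Markov Decision Processes with Slow Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the long-run value of a treatment rule from sequentially randomized data when part of the state is hidden. Hu and Wager (2023) showed that the minimax mean-squared error from $N$ observations is of order $N^{-2/(t_0\zeta+2)}$, where $t_0$ bounds the mixing time and $\zeta$ measures overlap. We show that $t_0$ can be replaced by the residual mixing time $t_*$ that remains once $d$ slow modes are discarded. These modes may be hidden and need not be known. For units with shared dynamics and any fixed $d\ge1$, the minimax rate is
$$N^{-\theta}(\log N)^{(2d+1)(1-\theta)},\qquad \theta=\frac{2}{t_*\zeta+2},$$
including the power of the logarithm. It is attained by a convex program that extrapolates importance-weighted averages. We also improve the known rate when every unit has its own dynamics, and give an estimator that attains the exponent $\theta$ without knowing $d$, $t_*$ or $t_0$.

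## 1 Introduction

Repeated interventions often act on several time scales. A prompt from a health app may affect a user's mood for an hour and their habits for a month, and neither quantity need be recorded. Partially observed Markov decision processes (POMDPs) are a natural model for such systems.

Hu and Wager (2023) determined the difficulty of off-policy evaluation in POMDPs under mixing and overlap. They weight each outcome by the importance ratios of the last $K$ actions. The squared bias is of order $e^{-2K/t_0}$ and the variance is of order $e^{\zeta K}/N$. Balancing the two gives the exponent $2/(t_0\zeta+2)$, which they show to be optimal in the worst case. This exponent is set by the slowest component of the system. One persistent binary variable can push it close to zero, even if that variable is observed.

We show that a bounded number of slow components costs only logarithmic factors. Their effect can be learned from short windows and extrapolated, so the exponent depends only on how fast the rest of the system mixes. For example, take $\zeta=\log2$ and a system with mixing time 50 that mixes in time 2 apart from a few modes. The exponent rises from about 0.055 to about 0.59.

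Section 2 gives the estimator and its error bounds, and Section 3 gives the matching lower bound. Section 4 treats adaptation. Technical lemmas are proved in the appendix.

### 1.1 Modeling Treatment Dynamics

We follow independent units $i=1,\dots,n$ over periods $t=1,\dots,T$, and put $N=nT$. In each period we record a covariate $X_{i,t}$, an action $W_{i,t}$ from a finite set, and an outcome $Y_{i,t}$. The state $S_{i,t}=(X_{i,t},H_{i,t})$ also has a hidden part. State spaces are arbitrary measurable spaces, and initial distributions are arbitrary.

**Model 1 (POMDP).** Given the past, $(Y_{i,t},S_{i,t+1})$ is drawn from a time-invariant kernel that depends only on $i$ and $(S_{i,t},W_{i,t})$. The units have *shared dynamics* if this kernel does not depend on $i$.

**Assumption 1 (Sequential ignorability).** Given the past and $S_{i,t}$, the action $W_{i,t}$ is drawn with known probabilities $p_{i,t}(a)$ that depend only on the unit's observed history.

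The target policy $\pi$ takes action $a$ with probability $\pi_a(X_{i,t})$. Let $P_i$ be the transition operator of the state under $\pi$, acting on bounded measurable functions, and let $r_i(s)=\mathbb E_\pi[Y_{i,t}\mid S_{i,t}=s]$. We wish to estimate
$$\bar V=\frac1n\sum_iV_i,\qquad V_i=\lim_{k\to\infty}P_i^kr_i(s).$$
Under Assumption 3 below, this limit is the stationary mean outcome and does not depend on $s$. With shared dynamics we drop the index $i$.

### 1.2 Related Work

Our starting point is Hu and Wager (2023), whose importance-weighted averages are the input to our estimator. For fully observed processes, Liao, Klasnja and Murphy (2021) and Kallus and Uehara (2022) obtain parametric rates under distributional overlap, and Mehrabi and Wager (2024) weaken that condition. For POMDPs, Uehara et al. (2023), Zhang and Jiang (2024) and Zhu and Lu (2026) use coverage conditions on latent states or beliefs. We impose no such conditions.

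The closest idea in reinforcement learning is due to Dann et al. (2021). When the transition matrix has exact rank $d$, they estimate the first $3d$ expected rewards by importance sampling and extrapolate with an autoregression. Our operators can have arbitrary rank, and the part outside the slow modes determines the rate. Lee et al. (2024) accelerate value iteration by deflating leading eigenvalues, which requires access to the states.

Our estimator is a regularized Padé approximant. Regularized extrapolation has a long history in numerical analysis; see Miller (1970), Scieur, d'Aspremont and Bach (2016) and Demanet and Townsend (2019). We also borrow three classical devices: eliminating fast variables in favor of a memory kernel (Mori, 1965), normalizing by an outer function, and building flat polynomials from curved phases, as Hardy and Littlewood did. We know of no earlier minimax rate in terms of a residual mixing time.

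## 2 Off-Policy Evaluation via Extrapolated History Weighting

Write $\|f\|_\circ=\inf_{c\in\mathbb R}\sup_s|f(s)-c|$.

**Assumption 2 (Overlap and moments).** For constants $\zeta,\sigma>0$, we have $\sum_a\pi_a(X_{i,t})^2/p_{i,t}(a)\le e^\zeta$, with $0/0=0$, and $\mathbb E[Y_{i,t}^2\mid S_{i,t},W_{i,t}]\le\sigma^2$.

**Assumption 3 (Mixing).** $\|P_i^kf\|_\circ\le C_0e^{-k/t_0}\|f\|_\circ$ for all $k\ge0$ and all bounded $f$.

Both conditions follow from those of Hu and Wager, who assume $\pi_a\le e^\zeta p_{i,t}(a)$ and $C_0=1$. They also assume that the behavior process is stationary and mixing, which we do not need. The next condition defines our new parameter.

**Assumption 4 (Residual mixing).** For some integer $\ell\ge1$ and some $0<t_*\le t_0$, each unit has a linear space $\Phi_i$ of bounded functions, of dimension at most $d$, such that for every bounded $f$,
$$\min_{\phi\in\Phi_i}\|P_i^\ell f-\phi\|_\circ\le\lambda^\ell\|f\|_\circ,\qquad\lambda:=e^{-1/t_*}.$$

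We call the elements of $\Phi_i$ slow modes. The space $\Phi_i$ need not be invariant, and the analyst does not know it. The mixing condition of Hu and Wager is the case $d=0$, $\ell=1$, $t_*=t_0$.

**Example (only hidden memory matters).** Suppose $X$ takes $m$ values, and that
$$\|P((x,h),\cdot)-P((x,h'),\cdot)\|_{\rm TV}\le e^{-1/t_H}\qquad\text{for all }x,h,h'.$$
Let $\phi(x)$ be the midpoint of the range of $h\mapsto Pf(x,h)$. Then $\sup|Pf-\phi|\le e^{-1/t_H}\|f\|_\circ$. So Assumption 4 holds with $d=m-1$, $\ell=1$ and $t_*=t_H$. Under the conditions of Hu and Wager one can always take $t_H\le t_0$, since fewer pairs of states are compared, and $t_H$ can be arbitrarily smaller. The same argument applies with $X$ replaced by any $m$-valued function of the state, observed or not.

We now define the estimator. Let $\rho_{i,t}=\pi_{W_{i,t}}(X_{i,t})/p_{i,t}(W_{i,t})$. For a window $K\le T/2$ and $0\le k\le K$, put
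$$\hat m_k=\frac1{n(T-K)}\sum_{i=1}^n\sum_{t=1}^{T-K}\rho_{i,t}\cdots\rho_{i,t+k}\,Y_{i,t+k},\qquad \hat M(z)=\hat m_0+\sum_{k=1}^K(\hat m_k-\hat m_{k-1})z^k.$$
Partial history importance weighting reports $\hat m_K=\hat M(1)$. We instead fit a ratio of polynomials to $\hat M$ and evaluate the ratio at 1.

For a power series $F=\sum F_kz^k$, let $[F]_K$ be its truncation at degree $K$, and define
$$\|F\|_{1,R}=\sum_k|F_k|R^k,\qquad \|F\|_{2,R}^2=\sum_k|F_k|^2R^{2k},\qquad \|F\|_1=\|F\|_{1,1}.$$
Given $K\ge2$, $\nu\in(0,1)$ and a constant $B\ge1$, set $R=\nu^{-(1-1/K)}$. Let $(\hat D,\hat U)$ minimize $\|[D\hat M-U]_K\|_1$ over complex polynomials $D,U$ of degree at most $K$, subject to
$$D(1)=1,\qquad\|D\|_1\le B,\qquad\|D\|_{2,R}\le BK^{d/2},\qquad\|U\|_{2,R}\le BK^{(d+1)/2}.\tag{1}$$
Define $\mathcal E_{K,\nu}(\hat M)=\hat U(1)$. This is a convex program with $O(K)$ variables. We choose the minimizer of smallest Euclidean norm, which is real when $\hat M$ is real.

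Throughout, $C$ and $c$ denote positive constants that depend only on the parameters in the assumptions and on fixed tuning constants. In particular, they do not depend on the number of hidden states.

**Theorem 2.1.** *Suppose that the units have shared dynamics and that Assumptions 1–4 hold. There is a constant $B_0$ such that, for fixed $B\ge B_0$ and all $2\le K\le T/2$, the estimator $\hat V=\mathcal E_{K,\lambda}(\hat M)$ satisfies*
$$\mathbb E(\hat V-V)^2\le C\left(K^{2d+1}e^{-2K/t_*}+\frac{e^{\zeta K}}{nT}\right).$$

Extrapolation thus replaces the squared bias $e^{-2K/t_0}$ by $K^{2d+1}e^{-2K/t_*}$ and changes the variance term only by a constant factor. To balance the terms, define
$$\theta(t)=\frac2{t\zeta+2},\qquad \psi(N)=N^{-\theta(t_*)}(\log N)^{(2d+1)(1-\theta(t_*))},\qquad K_N=\frac{\log(N\log^{2d+1}N)}{\zeta+2/t_*}.$$
Substitution shows that, for large $N$ and $K=K_N+O(1)$,
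$$K^{2d+1}\lambda^{2K}\asymp e^{\zeta K}/N\asymp\psi(N).\tag{2}$$

**Corollary 2.2.** *In Theorem 2.1, if $N$ is large and $K=\lceil K_N\rceil\le T/2$, then $\mathbb E(\hat V-V)^2\le C\psi(N)$.*

When each unit has its own slow modes, they must be learned from that unit's trajectory. The improved exponent then applies to $T$.

**Theorem 2.3.** *Suppose that Assumptions 1–4 hold, with arbitrary heterogeneity across units, and fix $t_1>t_0$. There is an estimator such that, whenever $T\ge C\log(2n)$,*
$$\mathbb E(\hat V-\bar V)^2\le C\,n^{-\theta(t_1)}\,\psi(T).$$

The bound of Hu and Wager in this setting is $(nT)^{-\theta(t_0)}$. Taking $t_1$ close to $t_0$, Theorem 2.3 improves on it by a power of $N$ whenever $t_*<t_0$ and $T$ grows at least like a positive power of $n$.

**Remark 1.** If $d=0$, no extrapolation is needed. The bias of $\hat m_K$ is at most $C\lambda^K$ under any heterogeneity, so Lemma 2.4 below recovers the rate of Hu and Wager under our weaker assumptions.

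**Remark 2.** The gain cannot be obtained by retuning the window. Let $\pi$ always treat, and let the behavior policy treat with probability $e^{-\zeta}$. Take $H\in\{0,1\}$ and $Y=H+\mathcal N(0,1)$. Control sets $H$ to 0. Treatment sets $H$ to 1 with probability $1-e^{-1/t_0}$ and otherwise leaves it unchanged. In stationarity, $\hat m_K$ has absolute bias at least $(1-e^{-\zeta})e^{-K/t_0}$ and variance at least $e^{\zeta K}/N$. Its risk is therefore at least $cN^{-\theta(t_0)}$ for every $K$. Yet Assumption 4 holds with $d=1$ for every $t_*$.

### 2.1 Proof of Theorem 2.1

For all $k\ge0$, define the random quantities
$$m_k=\frac1{n(T-K)}\sum_{i=1}^n\sum_{t=1}^{T-K}P_i^kr_i(S_{i,t}),\qquad M(z)=(1-z)\sum_{k\ge0}m_kz^k.$$
By Assumption 3, $|M_k|\le Ce^{-k/t_0}$ and $M(1)=\bar V$. The first lemma controls sampling error and does not require shared dynamics.

**Lemma 2.4.** *For $0\le k\le K\le T/2$, both $\mathbb E(\hat m_k-m_k)^2$ and $\mathbb E\|[\hat M-M]_k\|_1^2$ are at most $Ce^{\zeta k}/(nT)$.*

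With shared dynamics, $m_k=\mu P^kr$, where $\mu$ is the empirical distribution of the starting states. The next lemma writes $M$ as a ratio of determinants whose entries decay at the residual rate.

**Lemma 2.5.** *Let $P$ satisfy Assumptions 3 and 4, let $\sup|r|\le\sigma$, and let $M(z)=(1-z)\sum_k\mu P^kr\,z^k$ for a probability measure $\mu$. Fix $t_1>t_0$, and let $z_0\in\mathbb C$ satisfy $|z_0|\le e^{1/t_1}$. There is a $(d+1)\times(d+1)$ matrix $\Gamma$ of power series, with leading $d\times d$ block $\Lambda$, such that*
$$M\det\Lambda=\det\Gamma,\qquad\Lambda(z_0)=I,$$
*and the $k$th coefficient of every entry is at most $C\lambda^k$ in modulus. The constant is uniform in $\mu$ and $z_0$, and $\Gamma$ has real coefficients if $z_0$ is real.*

The last lemma is deterministic. It shows that such ratios can be extrapolated stably.

**Lemma 2.6.** *Let $\|M\|_1<\infty$ and $|M_0|\le C_1$. Suppose $M\det\Lambda=\det\Gamma$ as above, with $\Lambda(1)=I$ and with the $k$th coefficient of every entry of $\Gamma$ bounded by $C_1\nu^k$. There are $B_0$ and $C$, depending only on $(C_1,d,\nu)$, such that for all $B\ge B_0$, $K\ge2$ and $\hat M$,*
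$$|\mathcal E_{K,\nu}(\hat M)-M(1)|\le CB^2\left(\|[\hat M-M]_K\|_1+K^{d+1/2}\nu^K\right).$$

For each realization of $\mu$, apply Lemma 2.5 with $z_0=1$ and $t_1=2t_0$, and then Lemma 2.6 with $\nu=\lambda$. Squaring, taking expectations and using Lemma 2.4 proves the theorem. ∎

### 2.2 Proof of Theorem 2.3

Let $R_1=e^{1/t_1}$, so that $\lambda R_1<1$. Put
$$k=\lceil K_T\rceil,\qquad j=\left\lceil\frac{\log n}{\zeta+2/t_1}\right\rceil,\qquad K=k+j.$$
The condition on $T$ ensures that $2\le k\le K\le T/2$. Let $\hat M^{(i)}$, $M^{(i)}$ and $m^{(i)}_K$ be the quantities above computed from unit $i$ alone.

For $|z_0|=R_1$, define $\hat F_i(z_0)=\mathcal E_{k,\lambda R_1}\big(z\mapsto\hat M^{(i)}(z_0z)\big)$. By Lemma 2.5, the series $M^{(i)}(z_0z)$ satisfies the conditions of Lemma 2.6 with $\nu=\lambda R_1$. Hence, for a large enough constant $B$,
$$\sup_{|z_0|=R_1}|\hat F_i(z_0)-M^{(i)}(z_0)|\le CR_1^k\,\varepsilon_i,\qquad\varepsilon_i:=\|[\hat M^{(i)}-M^{(i)}]_k\|_1+k^{d+1/2}\lambda^k.$$
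Lemma 2.4 with $n=1$, together with (2), gives $\mathbb E\varepsilon_i^2\le C\psi(T)$.

Cauchy's formula expresses the bias of unit $i$ as
$$V_i-m_K^{(i)}=\sum_{l>K}M_l^{(i)}=\frac1{2\pi\mathrm i}\oint_{|z|=R_1}\frac{M^{(i)}(z)}{z^{K+1}(z-1)}\,dz.$$
We therefore set
$$\hat V=\hat m_K+\operatorname{Re}\,\frac1n\sum_{i=1}^n\frac1{2\pi\mathrm i}\oint_{|z|=R_1}\frac{\hat F_i(z)}{z^{K+1}(z-1)}\,dz.$$
Then $|\hat V-\bar V|\le|\hat m_K-m_K|+CR_1^{-j}n^{-1}\sum_i\varepsilon_i$. By Lemma 2.4 and (2),
$$\mathbb E(\hat V-\bar V)^2\le C\psi(T)\left(e^{\zeta j}/n+e^{-2j/t_1}\right)\le C\psi(T)\,n^{-\theta(t_1)}.\qquad∎$$

## 3 Lower Bounds for POMDPs with Slow Modes

The logarithmic factor in $\psi$ might appear to be a loss in the analysis, since it is absent when $d=0$. We now show that it is necessary, even under the original assumptions of Hu and Wager.

We use their pair of policies. There are no covariates and two actions. The target always treats, and the behavior policy treats independently with probability $p=e^{-\zeta}$. Let $\mathcal I$ be the class of finite-state models with shared dynamics such that:

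1. $|Y|\le\sigma$, and trajectories are stationary under the behavior policy;
2. under both policies, one step contracts total variation by the factor $e^{-1/t_0}$;
3. Assumption 4 holds with $\ell=1$.

**Theorem 3.1.** *Let $d\ge1$ and $0<t_*<t_0$. For all $n,T$ with $N=nT$ sufficiently large,*
$$\inf_{\hat V}\sup_{I\in\mathcal I}\mathbb E^I\big(\hat V-V(I)\big)^2\ge c\,\psi(N).$$

With Corollary 2.2, this identifies the minimax rate as $\psi(N)$ whenever $T\ge2\lceil K_N\rceil$.

### 3.1 Proof of Theorem 3.1

We use the two-point method. As in Hu and Wager's construction, the signal travels along a hidden chain that is reset by the control action. Our instances route it through $2d+1$ such chains, each of which amplifies it by a factor of order $\sqrt{\log N}$. The following polynomials supply the amplification.

**Lemma 3.2.** *Fix $0<w_0<w_1<1$ and let $c_0=w_0/(4e)$. For every integer $L$ and real $x$ with $1\le|x|\le c_0L$, there is a real polynomial $b_x$ whose coefficients lie in $[-1,1]$ and vanish outside degrees $L,\dots,3L$, such that, uniformly for $w_0\le|w|\le w_1$,*
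$$b_x(w)=\big(1+O(e^{-L/2})\big)\frac{\sqrt{|x|}}{11}(1-w^2)\,w^{2L}\exp\{x(w-w^{-1})/2\}.$$

Take $w_0=\lambda p$, $w_1=\lambda^{1/2}$ and $x=c_0L/(2d)$, with $L$ large. Put $b=b_x$, $\tilde b=b_{-2dx}$ and $K=2(2d+1)L$. The exponential factors cancel in the product $b^{2d}\tilde b$. Thus, for a constant $c_1>0$, uniformly on the annulus,
$$b(w)^{2d}\,\tilde b(w)=(1+o(1))\,c_1K^{d+1/2}(1-w^2)^{2d+1}w^K.\tag{3}$$

**The instances.** By scaling, take $\sigma=1$. The states are a cemetery $\partial$ and triples
$$(j,k,\epsilon)\in\{0,\dots,d\}\times\{0,\dots,3L\}\times\{-1,1\}.$$
Write $o=(0,0,1)$. The shift $\mathsf s$ increases $k$ by one, and sends $\partial$ and all states with $k=3L$ to $\partial$.

For $0\le j,l\le d$, define polynomials $b_{jl}$ as follows: $b_{jl}=b$ if $|j-l|=1$, $b_{dd}=\pm\tilde b$, and $b_{jl}=0$ otherwise. The sign of $b_{dd}$ distinguishes the two instances $I^\pm$. Let $\phi_l(j,k,\epsilon)$ be $\epsilon$ times the $k$th coefficient of $b_{jl}$, and let $\phi_l(\partial)=0$. Then $|\phi_l|\le1$.

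Set $\beta=1-e^{-1/t_0}$ and $\kappa=(e^{-1/t_0}-\lambda)/d>0$. Control sends every state to $o$. Treatment has the transition kernel
$$P(s,\cdot)=\lambda\,\delta_{\mathsf s(s)}+\beta\,\delta_o+\frac\kappa2\sum_{l=1}^d\sum_{\epsilon=\pm1}\big(1+\epsilon\phi_l(s)\big)\,\delta_{(l,0,\epsilon)}.$$
Outcomes take the values $\pm1$. Their conditional mean is $\phi_0(s)$ on a treated transition from $s$ to $o$, and zero on all other transitions. Hence $r=\beta\phi_0$.

Both actions move to $o$ with probability at least $\beta$, which gives condition 2. Moreover, $Pf-\lambda f\circ\mathsf s$ is a linear combination of $1,\phi_1,\dots,\phi_d$, which gives condition 3. So $I^\pm\in\mathcal I$ when started in stationarity.

Let $M^\pm(z)=(1-z)\sum_kP^kr(o)z^k$ under $I^\pm$. Put $z_1=\lambda^{-1/2}$ and $\Delta=K^{d+1/2}\lambda^K$.

**Lemma 3.3.** *For large $L$ and all $k\ge0$,*
$$|V(I^+)-V(I^-)|\ge c\Delta,\qquad|M_k^\pm|\le C\lambda^{L/2}z_1^{-k},\qquad|M_k^+-M_k^-|\le C\Delta\min\{p^{K-k},z_1^{K-k}\}.$$

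**Lemma 3.4.** *For large $L$, the Kullback–Leibler divergence between the laws of the observed data under $I^+$ and $I^-$ satisfies $\mathrm{KL}\le CN\Delta^2p^K$.*

Choose $L$ so that $K=K_N+O(1)$. By (2), $\Delta^2\asymp\psi(N)$ and $\mathrm{KL}\le C$. The two-point bound (Tsybakov, 2009, Theorem 2.2) states that every estimator has mean-squared error at least
$$\tfrac1{16}\big(V(I^+)-V(I^-)\big)^2e^{-\mathrm{KL}}$$
under one of the two instances. This is at least $c\psi(N)$. ∎

## 4 Adaptive Estimation via Linear Programming

The estimator of Theorem 2.1 uses $d$, $t_*$ and $B$, which may be hard to specify. The following variant uses only $\zeta$. In the spirit of Lepski's method, it selects the strongest regularity that is consistent with the data.

Set $K=\lceil\zeta^{-1}\log N\rceil$, $q=e^{-\zeta/2}$ and $B_N=e^{\sqrt{\log N}}$. Call $R\in[1,N]$ *feasible* if there are real polynomials $D,U$ of degree at most $K$ with
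$$D(1)=1,\qquad\|D\|_{1,R}\le B_N,\qquad\|U\|_{1,R}\le B_N,\qquad\|[D\hat M-U]_K\|_{1,q}\le B_N/\sqrt N.$$
For each $R$ this is a linear feasibility problem. Let $(\hat D,\hat U)$ be the solution of smallest Euclidean norm at the largest feasible $R$, and put $\tilde V=\hat U(1)$. If no $R$ is feasible, put $\tilde V=0$.

**Theorem 4.1.** *Suppose that the units have shared dynamics, that Assumptions 1–4 hold, and that $K\le T/2$. For every $\theta'<\theta(t_*)$,*
$$\mathbb P\big[(\tilde V-V)^2>N^{-\theta'}\big]\to0\qquad\text{as }N\to\infty,$$
*uniformly over models with the same constants in the assumptions.*

For a fixed model, the resulting exponent has a spectral description. The essential spectral radius of $P$, with respect to the supremum norm, is
$$r_{\rm ess}=\lim_{\ell\to\infty}\ \inf_{F\text{ compact}}\|P^\ell-F\|^{1/\ell}.$$
Assumption 3 gives $r_{\rm ess}\le e^{-1/t_0}$. Write $r_{\rm ess}=e^{-1/t_{\rm ess}}$, allowing $t_{\rm ess}=0$.

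**Corollary 4.2.** *For a fixed model with shared dynamics satisfying Assumptions 1–3, the conclusion of Theorem 4.1 holds for every $\theta'<\theta(t_{\rm ess})$.*

*Proof.* Given $\lambda\in(r_{\rm ess},1)$, choose $\ell$ and a compact $F$ with $\eta:=\lambda^\ell-\|P^\ell-F\|>0$. Let $\Phi$ be the span of a finite $\eta$-net of the image of the unit ball under $F$. Then Assumption 4 holds for this $\lambda$, after enlarging $t_0$ if necessary. ∎

### 4.1 Proof of Theorem 4.1

Fix $R\in(1,1/\lambda)$. Apply Lemma 2.5 with $z_0=1$, and put $D=\det\Lambda$ and $U=\det\Gamma$. The norms $\|\cdot\|_{1,R}$ are submultiplicative, so $\|D\|_{1,R},\|U\|_{1,R}\le C$. Define
$$\eta=\sum_{k>K}D_k,\qquad D^\circ=[D]_K+\eta z^K,\qquad U^\circ=[U]_K+\eta M_0z^K.\tag{4}$$
Then $D^\circ(1)=1$ and $[D^\circ M]_K=U^\circ$, and both polynomials have $\|\cdot\|_{1,R}$ norm at most $C$.

Lemma 2.4 gives $\mathbb E\|[\hat M-M]_K\|_{1,q}\le CK/\sqrt N$. Hence, with probability at least $1-CK/\sqrt{B_N}\to1$, this norm is at most $\sqrt{B_N/N}$. On that event, and for large $N$, the pair (4) shows that $R$ is feasible. The selected pair therefore satisfies the constraints at $R$.

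Let $\Xi=\hat DU-\hat UD=D(\hat DM-\hat U)$. Then
$$\Xi(1)=V-\tilde V,\qquad\|\Xi\|_{1,R}\le CB_N,\qquad\|[\Xi]_K\|_{1,q}\le CB_N^2/\sqrt N.$$
Splitting the coefficients of $\Xi$ at $k=\lceil\log N/(\zeta+2\log R)\rceil\le K$ gives
$$|\tilde V-V|\le CB_N^2\big(q^{-k}N^{-1/2}+R^{-k}\big)\le CB_N^2\,N^{-\log R/(\zeta+2\log R)}.$$
Since $B_N=N^{o(1)}$, choosing $R$ close enough to $e^{1/t_*}$ proves the theorem. ∎

## 5 Discussion

The exponent for off-policy evaluation in a POMDP is governed by the part of the dynamics that no bounded number of modes can describe. After the first, each further slow mode multiplies the minimax risk by a factor of order $(\log N)^{2(1-\theta)}$. This is consistent with the lower bound of Hu and Wager, whose hard instances have a number of slow modes that grows with the sample size.

Our results have three limitations. The lower bound concerns shared dynamics and a deterministic target, and we do not claim that Theorem 2.3 is sharp or that the dependence on $\zeta$ is optimal for every randomized target. The constants in our proofs grow rapidly with $d$, so the rates should be read with $d$ fixed. Finally, we have not studied the estimators numerically.

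## Appendix: Proofs of Technical Lemmas

### A.1 Proof of Lemma 2.4

Fix a unit and $k$. Let $\mathcal F_s$ contain the unit's full history up to and including $S_s$. For $0\le j\le k$, put
$$A_{t,j}=\rho_t\cdots\rho_{t+j-1}\,P^{k-j}r(S_{t+j}),\qquad A_{t,k+1}=\rho_t\cdots\rho_{t+k}\,Y_{t+k}.$$
Assumption 1 gives $\mathbb E[A_{t,j+1}\mid\mathcal F_{t+j}]=A_{t,j}$. Iterating Assumption 2 gives $\mathbb EA_{t,j+1}^2\le\sigma^2e^{\zeta(j+1)}$.

For fixed $j$, the differences $A_{t,j+1}-A_{t,j}$ are thus martingale differences in $t$, and they are independent across units. The error $\hat m_k-m_k$ is the sum over $j$ of their averages. By Minkowski's inequality,
$$\big(\mathbb E(\hat m_k-m_k)^2\big)^{1/2}\le\frac\sigma{\sqrt{n(T-K)}}\sum_{j=0}^ke^{\zeta(j+1)/2}\le\frac{Ce^{\zeta k/2}}{\sqrt{nT}}.$$
The second claim follows in the same way from $\|[\hat M-M]_k\|_1\le2\sum_{j\le k}|\hat m_j-m_j|$. ∎

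### A.2 Proof of Lemma 2.5

We work with functions modulo constants, where $\|\cdot\|_\circ$ is a norm and $P$ has norm at most 1. We may assume that $\Phi$ has dimension $d$ in this quotient, since otherwise we can pad $\Lambda$ with an identity block. By Auerbach's lemma, $\Phi$ has a basis of unit vectors $\phi_1,\dots,\phi_d$ whose coordinate functionals have norm 1.

Call a power series *regular* if its $k$th coefficient has norm at most $C\lambda^k$. Let $\mathcal R=\sum_kz^kP^k$.

**Step 1: a memory expansion.** Given $f$ with $\|f\|_\circ\le C$, define $f^{(0)}=f$ and $f^{(k+1)}=Pf^{(k)}-\varphi^{(k)}$. Here $\varphi^{(k)}=0$ unless $\ell$ divides $k+1$, in which case $\varphi^{(k)}\in\Phi$ is a minimizer in Assumption 4 for $f^{(k+1-\ell)}$. Then
$$\|f^{(k)}\|_\circ\le\lambda^{k-\ell}\|f\|_\circ,\qquad\|\varphi^{(k)}\|_\circ\le2\lambda^{k-\ell}\|f\|_\circ.$$
Put $G_f=\sum_kf^{(k)}z^k$. Let $a_f$ be the column vector of coordinates of $\sum_k\varphi^{(k)}z^{k+1}$. Both series are regular, and telescoping gives $(I-zP)G_f=f-\sum_j(a_f)_j\phi_j$. Hence
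$$\mathcal Rf=G_f+\sum_j(a_f)_j\,\mathcal R\phi_j.\tag{5}$$
For complex $f$, we obtain (5) by treating the real and imaginary parts separately.

**Step 2: normalization at $z_0$.** Let $\xi_l=\sum_kz_0^kP^k\phi_l$ and $f_l=P\xi_l$. By Assumption 3, both have norm at most $C$. We have
$$(I-zP)\xi_l=\phi_l+(z_0-z)f_l.$$
Applying $\mathcal R$ and then (5) gives
$$\sum_j\Lambda_{jl}\,\mathcal R\phi_j=\xi_l-(z_0-z)G_{f_l},\qquad\Lambda_{jl}:=\delta_{jl}+(z_0-z)(a_{f_l})_j.\tag{6}$$
The matrix $\Lambda$ is regular. Since $|z_0|<1/\lambda$, it converges at $z_0$, and $\Lambda(z_0)=I$.

**Step 3: the determinant.** The functional $v(f)=\mu(Pf-f)$ vanishes on constants and has norm at most 2. Moreover, $M=\mu r+z\,v(\mathcal Rr)$.

Let $u$ be the row vector with entries $u_j=z\,v(\mathcal R\phi_j)$. By (6), $\gamma:=u\Lambda$ is regular. By (5), $M=g+ua_r$, where $g=\mu r+z\,v(G_r)$ is regular. Define
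$$\Gamma=\begin{pmatrix}\Lambda&a_r\\-\gamma&g\end{pmatrix}.$$
Adding $u$ times the first $d$ rows to the last row turns it into $(0,M)$. Therefore $\det\Gamma=M\det\Lambda$. ∎

### A.3 Proof of Lemma 2.6

**Step 1: a bounded representation.** On the circle $|z|=R$, put $\Theta=1+K^{-1}\|\Gamma\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\nu R=\nu^{1/K}$, Parseval's identity bounds the mean of $\Theta$ by
$$1+\frac{(d+1)^2C_1^2}{K(1-\nu^{2/K})}\le C.$$
For $|z|<R$, define
$$\chi(z)=\frac1{2\pi}\int_0^{2\pi}\frac{Re^{\mathrm i\alpha}+z}{Re^{\mathrm i\alpha}-z}\log\Theta(Re^{\mathrm i\alpha})\,d\alpha,\qquad\Omega(z)=\exp\Big\{-\frac{d+1}2\big(\chi(z)-\chi(1)\big)\Big\}.$$
We have $0\le\log\Theta\le\Theta$ and $R\ge\nu^{-1/2}$, so $|\chi|\le C$ on $|z|\le\nu^{-1/4}$. Also, $\operatorname{Re}\chi$ extends continuously to the boundary with values $\log\Theta$. Thus $|\Omega|\le C\Theta^{-(d+1)/2}$ there.

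Put $D=\Omega\det\Lambda$ and $U=\Omega\det\Gamma$, so that $DM=U$ and $D(1)=1$. On $|z|=R$, Hadamard's inequality gives
$$|\det\Lambda|\le(K\Theta)^{d/2},\qquad|\det\Gamma|\le(K\Theta)^{(d+1)/2}.$$
The maximum principle and Parseval's identity now yield
$$\|D\|_{2,R}\le CK^{d/2},\qquad\|U\|_{2,R}\le CK^{(d+1)/2}.\tag{7}$$
Finally, $|D|\le C$ on $|z|\le\nu^{-1/4}$, so Cauchy's estimates give $\|D\|_1\le C$.

**Step 2: a feasible pair.** Define $\eta$, $D^\circ$ and $U^\circ$ from this $D$ and $U$ as in (4). We have $\|D^\circ\|_1\le\|D\|_1$, and (7) gives $|\eta|R^K\le CK^{d/2}$. Hence $(D^\circ,U^\circ)$ satisfies (1) for all $B\ge B_0$, with $B_0$ a sufficiently large constant.

Write $\varepsilon=\|[\hat M-M]_K\|_1$. Since $[D^\circ M]_K=U^\circ$, the objective at this pair is at most $B\varepsilon$. By optimality and $\|\hat D\|_1\le B$,
$$\|[\hat DM-\hat U]_K\|_1\le2B\varepsilon.$$

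**Step 3: comparison.** Let $\Xi=\hat DU-\hat UD=D(\hat DM-\hat U)$, so that $\Xi(1)=M(1)-\hat U(1)$. The second expression gives $\|[\Xi]_K\|_1\le CB\varepsilon$. The first expression, with (1), (7) and the Cauchy–Schwarz inequality, gives
$$|\Xi_k|\le CBK^{d+1/2}R^{-k}\qquad\text{for every }k.$$
Summing this over $k>K$ and using $R^{-K}=\nu^{K-1}$ completes the proof. ∎

### A.4 Proof of Lemma 3.2

Expand
$$E(w):=\frac{\sqrt{|x|}}{11}(1-w^2)\,e^{x(w-1/w)/2}=\sum_{k\in\mathbb Z}E_kw^k.$$
The coefficients are real. Integrating over the unit circle gives
$$|E_k|=\frac{\sqrt{|x|}}{11\pi}\left|\int_{-\pi}^\pi\sin\alpha\;e^{\mathrm i(x\sin\alpha-(k-1)\alpha)}\,d\alpha\right|.$$
Van der Corput's lemma (Stein, 1993, Chapter VIII, Proposition 2) states that $|\int_Je^{\mathrm ig}|\le8\tau^{-1/2}$ if $g$ is real and smooth and $|g''|\ge\tau$ on the interval $J$.

On $[0,\pi]$, write $\sin\alpha=\int_0^1\mathbf 1\{\sin\alpha>u\}\,du$. The set $\{\sin\alpha>u\}$ is an interval on which the phase has second derivative at least $|x|u$ in modulus. The integral over $[0,\pi]$ is thus at most $\int_0^18(|x|u)^{-1/2}du=16|x|^{-1/2}$ in modulus. The same holds on $[-\pi,0]$, so $|E_k|\le32/(11\pi)<1$.

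Set $b_x(w)=w^{2L}\sum_{|k|\le L}E_kw^k$, and let $\varrho=e/w_0$. Cauchy's estimates on the circles of radii $\varrho^{\pm1}$ give
$$|E_k|\le C\sqrt{|x|}\,e^{|x|\varrho}\varrho^{-|k|}.$$
On the annulus, the terms with $|k|>L$ therefore contribute at most $C\sqrt{|x|}\,e^{|x|\varrho-L}$, while $|E(w)|\ge c\sqrt{|x|}\,e^{-|x|\varrho}$. The relative error is at most $Ce^{2|x|\varrho-L}\le Ce^{-L/2}$. ∎

### A.5 Proof of Lemma 3.3

Start at $o$ and always treat. Define
$$Q_j(z)=\sum_{t\ge0}z^t\Big\{P^t\big(o,(j,0,1)\big)-P^t\big(o,(j,0,-1)\big)\Big\}.$$
A state with $k\ge1$ is entered only by a shift. The corresponding series at position $k$ is therefore $(\lambda z)^kQ_j$, and
$$\sum_tz^tP^t\phi_l(o)=\sum_jQ_j(z)\,b_{jl}(\lambda z).$$
The transition rule gives
$$Q_0=1+\frac{\beta z}{1-z},\qquad Q_l=\kappa z\sum_jQ_j\,b_{jl}(\lambda z)\quad(l\ge1),\qquad M^\pm=(1-z)\,\beta\,Q_1\,b(\lambda z).$$

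Put $y=\kappa z\,b(\lambda z)$ and $\tilde y=\kappa z\,\tilde b(\lambda z)$. Let $J^\pm$ be the $d\times d$ tridiagonal matrix whose off-diagonal entries equal $y$ and whose only nonzero diagonal entry is $J^\pm_{dd}=\pm\tilde y$. Solving the linear system gives
$$M^\pm=\beta(1-z+\beta z)\,b(\lambda z)\,y\,\big[(I-J^\pm)^{-1}\big]_{11}.$$
On $|z|\le z_1$, both $b(\lambda z)$ and $\tilde b(\lambda z)$ are $O(\lambda^{L/2})$, so $\det(I-J^\pm)=1+o(1)$ uniformly. Thus $M^\pm$ is holomorphic and $O(\lambda^{L/2})$ on that closed disc. Cauchy's estimates give the second claim.

The $(1,d)$ and $(d,1)$ entries of $(I-J^\pm)^{-1}$ equal $y^{d-1}/\det(I-J^\pm)$. By the resolvent identity,
$$M^+-M^-=\frac{2\beta(1-z+\beta z)(\kappa z)^{2d}\;b(\lambda z)^{2d}\,\tilde b(\lambda z)}{\det(I-J^+)\det(I-J^-)}.$$
Equation (3) applies for $p\le|z|\le z_1$. Evaluating at $z=1$, where $M^\pm(1)=V(I^\pm)$, gives the first claim. It also gives $|M^+-M^-|\le C\Delta|z|^K$ on that annulus. Cauchy's estimates on $|z|=p$ and $|z|=z_1$ then give the third claim. ∎

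### A.6 Proof of Lemma 3.4

**Step 1: the filter.** Consider a run of treatments that starts at $o$ and has outcomes $y_1,y_2,\dots$. The probability of outcome $y$ and next state $s'$, given state $s$, is
$$\tfrac12\big\{P(s,s')+y\,r(s)\mathbf 1(s'=o)\big\}.$$
Let $\alpha_t(s)=2^t\,\mathbb P(y_1,\dots,y_t,\,S_{t+1}=s)$ and $Z_t=\sum_s\alpha_t(s)$, with $Z_{-1}=0$. Then $Z_t-Z_{t-1}=y_t\,\alpha_{t-1}r$, and so
$$\alpha_t=\alpha_{t-1}P+(Z_t-Z_{t-1})\,\delta_o.$$
Iterating and summing by parts gives $\alpha_tr=\sum_{k=0}^tM_kZ_{t-k}$.

The conditional mean of the next outcome is $u_t=\alpha_tr/Z_t$, and $Z_{t+1}=Z_t(1+y_{t+1}u_t)$. Therefore, under either instance,
$$u_t=\sum_{k=0}^tM_k\prod_{s=t-k}^{t-1}(1+y_{s+1}u_s)^{-1}.\tag{8}$$

**Step 2: stability.** Let $\omega=1+1/K$. For large $L$ we have $\omega^2\le z_1$, and Lemma 3.3 gives
$$\sum_k(k+1)|M_k^\pm|\,\omega^{k+1}\le C\lambda^{L/2}\le\frac1{K+1}.$$
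Induction in (8) shows that $|u_t^\pm|\le1/(K+1)$, so every factor in the products is at most $\omega$. Subtracting the two recursions along the same outcomes gives
$$|u_t^+-u_t^-|\le\sum_{k\le t}|M_k^+-M_k^-|\,\omega^k+\tfrac12\max_{s<t}|u_s^+-u_s^-|.$$
A second induction, followed by Lemma 3.3 and $\omega^K\le e$, yields
$$|u_t^+-u_t^-|\le2\sum_{k\le t}|M_k^+-M_k^-|\,\omega^k\le C\Delta\,p^{(K-t)_+}.$$
For two $\pm1$ variables with means in $[-\frac12,\frac12]$, the divergence is at most twice the squared difference of the means. An outcome preceded by exactly $j$ consecutive treatments therefore contributes at most $C\Delta^2p^{2(K-j)_+}$.

**Step 3: summation.** Extend each stationary trajectory backward, and reveal all actions and outcomes after the last control action at a time $t\le0$. This can only increase the divergence, and it makes every run start at $o$. The actions have the same law under both instances. Given the actions, distinct runs are independent, and control outcomes are fair coin flips.

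A period is preceded by exactly $j$ consecutive treatments with probability at most $p^j$. Independently of this, a period $t\le0$ is revealed with probability $p^{1-t}$. The chain rule and independence across units give
$$\mathrm{KL}\le Cn\Big(T+\frac p{1-p}\Big)\Delta^2\sum_{j\ge0}p^{\,j+2(K-j)_+}\le CN\Delta^2p^K.\qquad∎$$
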